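# Bounding the delay in detecting acceleration using supralinear trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acceleration in global mean temperature has been dated by re-estimating linearithmic and quadratic trends over expanding windows. Could another test detect it much earlier? We give a sharp answer for one-sided tests in the Gaussian white noise model. The trend may be any sum of a part that is at least linearithmic, meaning that $th''(t)$ is non-negative and non-decreasing, and a convex part that begins in the second half of the monitoring period. The competitor may be any stopping rule whose false-alarm probabilities do not depend on the intercept and slope, including one built from the true trend. If the quadratic test follows the competitor's false-alarm schedule on a clock slowed by a factor $C\approx1.039$, then by every window end point $t$ it has at least the power that the competitor has by $t/C$. For the linearithmic test the factor is about $1.069$. Neither factor can be lowered, and no test of any form can guarantee $1.027$. The guarantees extend asymptotically to short-memory Gaussian errors. The proof rests on a sequential form of the Gaussian isoperimetric inequality for Markov sequences of test statistics.

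## 1 Introduction

Whether global mean surface temperature (GMST) is accelerating has become a question about dates. Beaulieu et al. [1] found no detectable surge in data to 2023, while Foster and Rahmstorf [2] reported significant acceleration with one more year of data and with natural variability filtered out. Vera-Valdés [3] dated the emergence of the signal by fitting linearithmic, quadratic and free-curvature trends over expanding windows, correcting for the repeated testing. Where all three specifications reject, they first do so within eighteen months of one another.

That agreement leaves open how far the date depends on the test. Three related specifications could all be late. Flexible estimators suggest that the acceleration is concentrated in recent years [4], and a single curvature term has little efficiency against a change near the end of the record. We therefore ask how much earlier *any* rule could detect acceleration, even one designed with knowledge of the true trend.

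Earlier work addresses parts of this question. Times to detection have been computed for given tests under given scenarios [5, 6]. Abelson and Tukey [7] bounded the worst-case efficiency of one contrast over a cone of alternatives at a fixed sample size. Hodges and Lehmann [8] bounded a worst-case ratio of sample sizes, for the Wilcoxon test against the $t$-test, and their result is the model for ours. In sequential analysis, likelihood ratio tests are most powerful for a given false-alarm schedule in one-parameter exponential families [9], and an inefficient sequence of statistics can be recombined to target a specified alternative [10]. These results do not bound what an unmodified, misspecified sequential test loses uniformly over alternatives.

We obtain such a bound in two steps. First, for the trends described in Section 2.1, a slightly longer record gives the fixed-shape statistic at least the mean of the best possible statistic. This does not yet compare detection dates, because the two sequences have different correlations across windows and need different critical values. Second, we show that within a Gauss–Markov class the correlation of the likelihood ratio sequence is the least favourable one. To our knowledge, both results are new. The formal statements and all proofs are in the Supplementary Material (SM).

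## 2 Methods

### 2.1 Trend specifications

We observe
$$dX_t=\{\alpha+\lambda t+h(t)\}\,dt+dW_t,\qquad 0\le t\le T,\tag{1}$$
where $W$ is a standard Brownian motion, $\alpha$ and $\lambda$ are unknown, and $h$ is continuous. We write $P_h$ for the law of the data at any fixed $(\alpha,\lambda)$, so that $P_0$ corresponds to a constant warming rate.

For $0<\kappa\le1/2$, let $\mathcal H_\kappa$ contain the trends whose second derivative, as a measure on $(0,T)$, is
$$h''(dt)=\frac{a(t)}{t}\,dt+\nu(dt).\tag{2}$$
Here $a$ is bounded, non-negative and non-decreasing, and $\nu$ is a finite non-negative measure on $[\kappa T,T)$.

The first term covers $t\log t$, every power $t^\delta$ with $\delta>1$, growing exponentials, and any bounded acceleration that is non-negative and non-decreasing. It thus includes every accelerating trend fitted in [3]. The second term adds any convex change after $\kappa T$, such as any number of upward breaks in slope. For 1970–2025 and $\kappa=1/2$, these changes may occur from 1998 onwards.

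### 2.2 Detection rules

For a continuous function $f$, let $f^{[t]}$ be its residual from the least squares line on $[0,t]$, extended by zero. Put $g_1(t)=t\log t$ and $g_2(t)=t^2$. The statistic for the linearithmic ($\delta=1$) or quadratic ($\delta=2$) coefficient on the window $[0,t]$ is
$$Z_\delta(t)=\int g_\delta^{[t]}\,dX\Big/\big\|g_\delta^{[t]}\big\|_{L^2}.$$
Given end points $0<t_1<\dots<t_n\le T$ and critical values $c_k\in[-\infty,\infty]$, the detection date is
$$\hat\tau_\delta=\min\{t_k:Z_\delta(t_k)>c_k\},\qquad\min\emptyset=\infty.$$

A *competitor* is a possibly randomised stopping time $\tau$ whose distribution under $P_0$ does not depend on $(\alpha,\lambda)$. Every rule computed from detrended data qualifies, including break tests and free-curvature tests. A competitor may monitor continuously and may be tailored to $h$.

Rules can only be compared at matched false-alarm probabilities. For $C\ge1$, we choose $c_1,\dots,c_n$ in turn, as in error spending [11], so that
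$$P_0(\hat\tau_\delta\le t_k)=P_0(\tau\le t_k/C),\qquad k=1,\dots,n.\tag{3}$$
This is always possible, and it uses only the competitor's false-alarm schedule. By any calendar date, $\hat\tau_\delta$ is then no more likely than $\tau$ to have raised a false alarm.

## 3 Results

### 3.1 How much earlier can a competitor detect acceleration?

Define
$$\phi_1(z)=3(z-1-\log z),\qquad\phi_2(z)=\frac{\sqrt{15}\,(z-1)^2}{2z},$$
$$C_\delta(\kappa)=\max_{1\le z\le1/\kappa}\big\{z-\phi_\delta(z)^{2/3}\big\}.\tag{4}$$
Our main result (SM, Theorem 2) is that, with $C=C_\delta(\kappa)$, the matching (3) implies
$$P_h(\hat\tau_\delta\le t_k)\ \ge\ P_h(\tau\le t_k/C)\qquad\text{for all }k\text{ and all }h\in\mathcal H_\kappa.\tag{5}$$
No smaller factor has this property. The factor does not depend on the significance level, the strength of the signal or the number of windows.

**Table 1.** Numerical values of (4). In parentheses is the delay $T(1-1/C)$, in years, at the end of a 56-year record.

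| Earliest break, $\kappa$ | Linearithmic | Quadratic |
|---|---|---|
| 1/2 | 1.069 (3.6) | 1.039 (2.1) |
| 2/5 | 1.069 (3.6) | 1.052 (2.8) |
| 1/3 | 1.069 (3.6) | 1.118 (5.9) |
| 1/4 | 1.138 (6.8) | 1.332 (14.0) |

Nothing comparable holds at a fixed record length. Against a break at $t/z$, the mean of $Z_\delta(t)$ is a fraction $\phi_\delta(z)/(z-1)^{3/2}$ of the best attainable, and this fraction vanishes as $z\downarrow1$. However, those recent breaks are also the ones whose signal grows fastest, so a short wait recovers the loss.

Early breaks behave differently. Since $\phi_\delta(z)=O(z)$, we have $C_\delta(\kappa)\sim1/\kappa$ as $\kappa\to0$. No finite factor therefore covers all convex trends.

### 3.2 Can another test offer a better guarantee?

Only slightly, when $\kappa=1/2$. Take any test on $[0,T]$ with the same size under every linear trend. Theorem 3 gives a trend in $\mathcal H_{1/2}$ against which a competitor of that size, using only $[0,T/1.027]$, is strictly more powerful. The best delay that any method can guarantee thus lies between $2.7\%$ and the quadratic test's value of about $3.9\%$. We do not determine it exactly.

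### 3.3 What the bounds imply for monthly data

Monthly GMST has serially correlated errors and is analysed with El Niño and solar controls. Theorem 4 shows that (5) holds asymptotically for the ordinary least squares (OLS) statistics under local alternatives. It assumes short-memory Gaussian errors, exogenous short-memory controls with consistently estimated coefficients, consistent standard errors and a fixed number of windows. The competitor may know the error covariance and the coefficients of the controls.

## 4 Discussion and implications

For trends in $\mathcal H_{1/2}$, replacing the quadratic test by any competitor gains at most about two years on a record of the present length. For scale, correcting for repeated testing moves the linearithmic dates in [3] by six to seven and a half years. Gains of that order would have to come from elsewhere, for example from controls that remove more noise.

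Table 1 also separates two specifications whose statistics are highly correlated. The quadratic has the better guarantee when breaks are confined to the second half of the record. The linearithmic keeps its guarantee when they may occur anywhere in the last two thirds.

The bounds concern the distribution of the detection date, not the date realised in one dataset. They apply to one-sided tests with correct false-alarm probabilities, and we make no finite-sample claim for the two-sided bootstrap in [3]. They also say nothing about estimating the present warming rate, for which the specification matters considerably [4].

# Supplementary Material

## Theoretical background

### The signal under each specification

Fix $\delta\in\{1,2\}$. Let $\mu_h(t)$ be the mean of $Z_\delta(t)$ under $P_h$. Let $D_h(t)=\|h^{[t]}\|$, which is the mean of the statistic that uses $h$ itself as the regressor. Both can be written in terms of the recursive residual [12], the residual at $t$ from the line fitted on $[0,t]$:
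$$e_h(t)=h(t)-t^{-2}\int_0^t(6u-2t)h(u)\,du.$$

**Lemma 1.** *For continuous $h$,*
$$D_h(t)^2=\int_0^te_h(u)^2\,du,\qquad\mu_h(t)=\frac{\sqrt{2\delta+1}}{t^{\delta+1/2}}\int_0^tu^\delta e_h(u)\,du.$$
*Moreover, $\operatorname{Cov}\{Z_\delta(s),Z_\delta(t)\}=(s/t)^{\delta+1/2}$ for $s\le t$.*

*Proof.* Differentiate $\|h^{[t]}\|^2$ in $t$. The change in the fitted line contributes nothing, by the normal equations, so the derivative is $e_h(t)^2$. Polarisation gives $\langle f^{[t]},h^{[t]}\rangle=\int_0^te_fe_h$. Direct integration gives $e_{g_\delta}(t)=t^\delta/6$ for both values of $\delta$, and the formula for $\mu_h$ follows.

On $[0,s]$, the functions $g_\delta^{[t]}$ and $g_\delta^{[s]}$ differ by a line. Their inner product is therefore $\|g_\delta^{[s]}\|^2$, which gives the covariance. ∎

The next lemma locates the constants in (4).

**Lemma 2.** *We have $1.068<C_1(1/2)\le C_1(1/3)<1.07$ and $1.039<C_2(1/2)<1.04$.*

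*Proof.* The lower bounds follow by evaluating (4) at $z=1.43$ and $z=1.25$, respectively.

For $\delta=1$ we need $f(z)=\phi_1(z)-(z-1.07)^{3/2}>0$ on $[1.07,3]$. The sign of $f'$ is that of the cubic $4(z-1)^2-z^2(z-1.07)$, whose signs at $1.07$, $1.42$, $1.43$ and $3$ are $+,-,+,-$. The minimum of $f$ is therefore at an end point or in $[1.42,1.43]$. We have $f(1.07)>0$ and $f(3)>0.02$. Also $f(1.42)>0.0009$, and $f'>-0.013$ on $[1.42,1.43]$. Hence $f>0$.

For $\delta=2$ we need $\phi_2(z)^2/(z-1.04)^3>1$ on $(1.04,2]$. The derivative of this ratio has the sign of $-z^2+2.92z-2.08$. Its minimum is therefore at the smaller root, $z=1.2328\ldots$, or at $z=2$. The ratio exceeds $1.01$ at both points. ∎

We can now compare the two means.

**Lemma 3.** *If $h\in\mathcal H_\kappa$ and $C=C_\delta(\kappa)$, then*
$$\mu_h(t)\ge D_h(t/C)\qquad\text{for }0<t\le T.\tag{6}$$
*If $1\le C<C_\delta(\kappa)$, then (6) fails at $t=T$ for some $h\in\mathcal H_\kappa$.*

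*Proof.* **Reduction to two families.** Let $b_s(t)=(t-s)_+$. Under (2), $\int s\,h''(ds)<\infty$, so $h$ differs by a line from $\int\{b_s(t)-t\}\,h''(ds)$. Hence $e_h=\int e_{b_s}\,h''(ds)$.

For $s\ge0$, let $\ell_s$ have second derivative $\mathbf 1\{t>s\}/t$. Writing $a(t)=\int_{[0,t]}da$ almost everywhere gives
$$e_h=\int e_{\ell_s}\,da(s)+\int e_{b_s}\,\nu(ds).$$
By Lemma 1, $\mu_h(t)$ is linear in $e_h$, and $D_h(t/C)$ is an $L^2$ norm of $e_h$. Minkowski's inequality then shows that (6) is preserved by non-negative mixtures. It suffices to treat $b_s$ for $s\ge\kappa T$ and $\ell_s$ for $s\ge0$. For $t\le s$ both sides of (6) vanish.

**Breaks.** For $t\ge s$, integration gives $e_{b_s}(t)=s^2(t-s)/t^2$. With $z=t/s$, Lemma 1 yields
$$\mu_{b_s}(t)=\frac{s^{3/2}}{\sqrt{3z^3}}\,\phi_\delta(z),\qquad D_{b_s}(t/C)=\frac{s^{3/2}}{\sqrt{3z^3}}\,(z-C)_+^{3/2}.\tag{7}$$
Thus (6) holds for $b_s$ exactly when $C\ge z-\phi_\delta(z)^{2/3}$. Since $z\le1/\kappa$, this settles the breaks. Taking $t=T$ and $s=T/z$, with $z$ the maximiser in (4), proves the last assertion.

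**Smooth trends.** As $D_h$ is non-decreasing, it suffices to treat $\ell_s$ with $C=C_\delta(1/2)$. The trend $\ell_s$ is a mixture of breaks at dates $u\ge s$, so (7) gives (6) for $t\le2s$. For $t>2s$ we compare the derivatives of the squares of the two sides, both of which are non-negative.

Put $y=s/t\in[0,1/2]$ and $w(y)=(1-y)^2(1+2y)$, which decreases on $[0,1]$. Then
$$e_{\ell_s}(t)=\int_s^te_{b_u}(t)\,\frac{du}{u}=\frac{t\,w(y)}6,$$
so that
$$\frac{36}{t^2}\frac d{dt}D_{\ell_s}(t/C)^2=C^{-3}w(Cy)^2.\tag{8}$$

For $\delta=2$, Lemma 1 gives $\mu_{\ell_s}(t)=\frac{\sqrt5}{24}t^{3/2}(1-y)^3(1+3y)$. Hence, for $y\le1/2$,
$$\frac{36}{t^2}\frac d{dt}\mu_{\ell_s}(t)^2=\frac{15}{16}\Big\{w(y)^2+y^2(1-y)^4(2+4y-15y^2)\Big\}\ge\frac{15}{16}w(y)^2.$$
This is at least (8), because $C^3>1.039^3>16/15$.

For $\delta=1$, Lemma 1 gives $\mu_{\ell_s}(t)=t^{3/2}\{w(y)-\eta(y)\}/\sqrt{108}$, where $\eta(y)=6y^2(1-y+y\log y)$. Hence
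$$\frac{36}{t^2}\frac d{dt}\mu_{\ell_s}(t)^2=w(y)^2-\eta(y)^2.$$
The bound $\log y\le-2(1-y)/(1+y)$ gives, for $y\le1/2$,
$$0\le\eta(y)\le\frac{6y^2(1-y)^2}{1+y}\le y\,w(y).$$
By Lemma 2,
$$w(y)-w(Cy)=\int_y^{Cy}6x(1-x)\,dx\ge3(C^2-1)(1-C/2)y^2\ge0.19\,y^2w(y).$$
It remains to check that $C^3(1-y^2)\ge(1-0.19y^2)^2$. The difference is concave in $y^2$, and it is positive at $y^2=0$ and at $y^2=1/4$ because $C^3>1.218$. ∎

### The power envelope

Let $1\ge p_1\ge\dots\ge p_n\ge0$ and $0=d_0\le d_1\le\dots\le d_n$. With $\xi$ standard normal, define the sub-distribution functions
$$F_0(x)=\mathbf 1\{x\ge0\},\qquad F_k(x)=\min\Big\{p_k,\ E\,F_{k-1}\Big(x-\xi\sqrt{d_k^2-d_{k-1}^2}\Big)\Big\},$$
and put
$$B_n(p;d)=\int e^{x-d_n^2/2}\,dF_n(x)=\int e^{x-d_n^2/2}\{p_n-F_n(x)\}\,dx.\tag{9}$$
This is the recursion of [13], and $B_n$ is the probability that a sequential likelihood ratio test misses the signal. Convolution and truncation are weakly continuous, and the measure $dF_n$ is bounded above by the $N(0,d_n^2)$ law. Hence $B_n$ is continuous in $(p,d)$.

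The next lemma is a version of the optimality result in [9] that allows nuisance parameters. The ordering argument also appears in work on the inverse first-passage problem [14].

**Lemma 4.** *Let $V\subset L^2[0,T]$ be a finite-dimensional subspace, and let $dX=(v+h)\,dt+dW$ with $v\in V$. For $s_1\le\dots\le s_n\le T$, put $d_k=\min_{v\in V}\|h-v\|_{L^2[0,s_k]}$. Let $\tau$ be a possibly randomised stopping time with $P_0(\tau>s_k)=p_k$ for every $v\in V$. Then $P_h(\tau>s_n)\ge B_n(p;d)$ for every $v\in V$.*

*Proof.* Let $U_k$ be the space of functions supported on $[0,s_k]$ and orthogonal to $V$. These spaces increase with $k$. Let $h_k$ be the projection of $h$ on $U_k$, so that $\|h_k\|=d_k$, and put $L_k=\int h_k\,dX$ and $L_0=0$.

Let $Q$ be a null law whose drift on $[0,s_n]$ is $v+h-h_n$. On the data up to $s_n$, we have $dP_h/dQ=\exp(L_n-d_n^2/2)$.

Let $S_k$ collect the integrals $\int_0^{s_k}f\,dX$ for $f\in V$. It is complete and sufficient for the null model up to $s_k$. Hence $Q(\tau>s_k\mid S_k)=p_k$. We claim that, almost surely,
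$$Q(\tau>s_k,\ L_k\le x\mid S_k)\le F_k(x)\qquad\text{for all }x.\tag{10}$$
Under $Q$, the increment $\Delta_k=L_k-L_{k-1}$ is $N(0,d_k^2-d_{k-1}^2)$ and independent of $S_k$. This gives (10) for $k=1$.

For $k>1$, the data up to $s_{k-1}$ consist of $S_{k-1}$, the integrals of functions in $U_{k-1}$, and the randomisation. The last two are independent of $(S_{k-1},S_k,\Delta_k)$, by orthogonality. The induction hypothesis therefore gives
$$Q(\tau>s_{k-1},\ L_k\le x\mid S_{k-1},S_k,\Delta_k)\le F_{k-1}(x-\Delta_k).$$
Taking expectations given $S_k$ bounds the left side of (10) by $EF_{k-1}(x-\Delta_k)$. It is also at most $p_k$, which proves (10). Finally,
$$P_h(\tau>s_n)=\int e^{x-d_n^2/2}\{p_n-Q(\tau>s_n,\ L_n\le x)\}\,dx\ge B_n(p;d).\qquad∎$$

We also need to know how the envelope depends on its last arguments.

**Lemma 5.** *Fix $m\ge2$ and $(p_j,d_j)_{j<m}$ with $p_{m-1}>0$. For $0\le p\le p_{m-1}$ and $d\ge d_{m-1}$, put*
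$$R(p,d)=B_m(p_1,\dots,p_{m-1},p;\ d_1,\dots,d_{m-1},d).$$

*(a) $R(p,d)\ge B_{m-1}(p_1,\dots,p_{m-2},p;\ d_1,\dots,d_{m-2},d)$.*

*(b) $R(p_{m-1},d)=B_{m-1}(p_1,\dots,p_{m-1};\ d_1,\dots,d_{m-1})$.*

*(c) For $0<p<p_{m-1}$ and $d>d_{m-1}$, $R$ is smooth, and its partial derivatives satisfy $R_p>0$, $R_{pp}>0$ and $R_d=-d\,R_p^2/R_{pp}$.*

*Proof.* Omitting the truncation at step $m-1$ can only increase $F_m$, so (a) follows from the second form of (9). If $p=p_{m-1}$, the last truncation has no effect, and (b) follows from the first form.

For (c), write $I=d^2$, and let $F(x,I)$ be the convolution of $F_{m-1}$ with $N(0,I-d_{m-1}^2)$. Its density $f$ is smooth and positive, and $F_I=f_x/2$. By definition,
$$R\big(F(x,I),\sqrt I\big)=\int_{-\infty}^xe^{u-I/2}f(u,I)\,du.$$
Differentiating in $x$ gives $R_p=e^{x-I/2}$ and then $R_{pp}=R_p/f$. Differentiating in $I$ gives
$$\tfrac12R_pf_x+\frac{R_d}{2d}=\tfrac12\int_{-\infty}^xe^{u-I/2}(f_{uu}-f)\,du=\tfrac12R_p(f_x-f).$$
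Thus $R_d=-d\,R_pf=-d\,R_p^2/R_{pp}$. ∎

### Which correlation across windows is least favourable?

The Gaussian isoperimetric inequality [15, 16] states that, if a Borel set in $\mathbb R^n$ has standard Gaussian measure $\Phi(x)$, then its $d$-neighbourhood has measure at least $\Phi(x+d)$. It gives the next theorem when all the $d_k$ are equal. For unequal $d_k$ we use a maximum principle, a method applied to other Gaussian inequalities in [17, 18].

**Theorem 1.** *Let $Y_1,\dots,Y_n$ be jointly Gaussian with zero means, unit variances and*
$$\operatorname{Cov}(Y_j,Y_k)=r_{j+1}\cdots r_k\quad(j<k),\qquad r_2,\dots,r_n\in[0,1].$$
*Let $c_k\in[-\infty,\infty]$ and $p_k=P(Y_j\le c_j\text{ for all }j\le k)$. If $0\le d_1\le\dots\le d_n$, then*
$$P(Y_k+d_k\le c_k\text{ for all }k\le n)\le B_n(p;d).\tag{11}$$
*Equality holds if $d_1>0$ and $r_k=d_{k-1}/d_k$ for all $k\ge2$.*

*Proof.* In the equality case, $d_kY_k$ has independent increments, and $F_k$ is its sub-distribution function on the event defining $p_k$. Tilting by $\exp(d_nY_n-d_n^2/2)$ adds $d_k$ to each $Y_k$, so equality follows from (9).

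For the inequality, consider the following statement for $1\le m\le n$.

> $\mathsf A(m,n)$: whenever $d_m=\dots=d_n$, the left side of (11) is at most $B_m(p_1,\dots,p_{m-1},p_n;\ d_1,\dots,d_m)$.

The theorem is $\mathsf A(n,n)$. We use induction on $m+n$. Note that deleting a variable preserves the form of the covariance.

For $m=1$, write each $Y_k$ as the inner product of a unit vector with one standard Gaussian vector. The $d_1$-neighbourhood of $\{Y_k\le c_k-d_1\text{ for all }k\}$ lies in $\{Y_k\le c_k\text{ for all }k\}$. The isoperimetric inequality bounds the left side of (11) by $\Phi(\Phi^{-1}(p_n)-d_1)=B_1(p_n;d_1)$.

Now let $m\ge2$. We may assume $p_{m-1}>0$, since otherwise the left side is zero. If $r_k=1$ for some $k>m$, merge $Y_{k-1}$ and $Y_k$, keep the smaller threshold, and apply $\mathsf A(m,n-1)$. We may therefore assume that the block $Y=(Y_m,\dots,Y_n)$ has a non-singular covariance matrix $\Sigma$.

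**Step 1: the function to be maximised.** Keep $\Sigma$ and all parameters with index below $m$ fixed. Treat $r=r_m$, $c=(c_m,\dots,c_n)$ and the common shift $d$ of the block as variables. With inequalities between vectors read coordinatewise, put
$$G(r,c)=P(Y_j\le c_j\text{ for }j<m,\ Y\le c),$$
$$H(r,c)=P(Y_j\le c_j-d_j\text{ for }j<m,\ Y\le c).$$
With $R$ as in Lemma 5, we must show that
$$\Psi(r,c,d)=H(r,c-d\mathbf 1)-R(G(r,c),d)\le0.$$
For any $\bar d\ge d_{m-1}$, the function $\Psi$ is continuous on the compact set $[0,1]\times[-\infty,\infty]^{n-m+1}\times[d_{m-1},\bar d]$.

**Step 2: boundary cases.** We have $\Psi\le0$ in each of the following cases.

1. If $d=d_{m-1}$, apply $\mathsf A(m-1,n)$ and Lemma 5(a).
2. If a coordinate of $c$ is $-\infty$, then $H=0$.
3. If a coordinate of $c$ is $+\infty$, delete that variable. For $n>m$ apply $\mathsf A(m,n-1)$. For $n=m$ apply $\mathsf A(m-1,m-1)$ and Lemma 5(b).
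4. If $r=1$ and $c_m\ge c_{m-1}$, then $Y_m=Y_{m-1}$. Raising $c_m$ to $+\infty$ leaves $G$ unchanged and does not decrease $H$, so case 3 applies.
5. If $r=1$ and $c_m<c_{m-1}$, then constraint $m-1$ is redundant in both events, because $d\ge d_{m-1}$. Delete it, and apply $\mathsf A(m-1,n-1)$ and Lemma 5(a).

**Step 3: a differential identity.** For $|r|<1$, the block has a non-singular Gaussian law given $Y_1,\dots,Y_{m-1}$. For such $r$ and finite $c$, the functions $G$ and $H$ are therefore smooth, and their derivatives in $c$ are bounded at each fixed $r$. Also $0<G<p_{m-1}$ and $\partial G/\partial c_k>0$. Define
$$\mathcal L=\sum_{k,l\ge m}\Sigma_{kl}\frac{\partial^2}{\partial c_k\partial c_l}+\sum_{k\ge m}c_k\frac{\partial}{\partial c_k}+r\frac{\partial}{\partial r}.$$

Let $Y'\sim N(0,\Sigma)$ be independent of everything else, and let $0<\rho\le1$. Replacing $Y$ by $\rho Y+\sqrt{1-\rho^2}\,Y'$ preserves $\Sigma$ and replaces $r$ by $\rho r$. Hence
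$$G(\rho r,c)=E\,G\Big(r,\frac{c-\sqrt{1-\rho^2}\,Y'}{\rho}\Big).$$
Expanding both sides to first order in $1-\rho$ gives $\mathcal LG=0$. The same argument gives $\mathcal LH=0$.

**Step 4: the maximum principle.** Suppose that $\Psi$ is positive somewhere. For small $\epsilon>0$, the function $\Psi-\epsilon d$ then has a positive maximum. By Step 2, a maximiser has $r<1$, finite $c$ and $d>d_{m-1}$.

At this point $\nabla_c\Psi=0$, and the Hessian in $c$ is negative semidefinite. Also $r\,\partial_r\Psi=0$, whether $r=0$ or $0<r<1$. Consequently,
$$\mathcal L\Psi\le0,\qquad\partial_d\Psi\ge\epsilon.\tag{12}$$

Put $J=\mathbf 1'\nabla_cG>0$, and evaluate the derivatives of $H$ at $(r,c-d\mathbf 1)$. The first-order condition gives $\mathbf 1'\nabla_cH=R_pJ$. By Step 3 and the chain rule,
$$\mathcal L\Psi=d\,\mathbf 1'\nabla_cH-R_{pp}\,(\nabla_cG)'\Sigma\,\nabla_cG\ \ge\ d\,R_pJ-R_{pp}J^2.$$
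The inequality holds because the entries of $\nabla_cG$ are positive and those of $\Sigma$ are at most one. The first part of (12) now gives $J\ge d\,R_p/R_{pp}$. By Lemma 5(c),
$$\partial_d\Psi=-R_pJ-R_d=-R_p\Big(J-\frac{d\,R_p}{R_{pp}}\Big)\le0.$$
This contradicts the second part of (12). Hence $\Psi\le0$, which completes the induction. ∎

## Detection delays

Theorem 1 turns the comparison of means in Lemma 3 into a comparison of detection dates.

**Theorem 2.** *In model (1), let $\delta\in\{1,2\}$, $0<\kappa\le1/2$ and $C=C_\delta(\kappa)$. For every competitor and every finite set of end points, (3) implies (5). This statement is false for every $C$ with $1\le C<C_\delta(\kappa)$.*

*Proof.* Put $Y_j=Z_\delta(t_j)-\mu_h(t_j)$, $d_j=D_h(t_j/C)$ and $p_j=P_0(\tau>t_j/C)$. By Lemma 1, the $d_j$ are non-decreasing, and the $Y_j$ satisfy the assumptions of Theorem 1 with $r_j=(t_{j-1}/t_j)^{\delta+1/2}$. By (3), the $p_j$ are the probabilities appearing in that theorem. Applying Lemma 3, Theorem 1 and Lemma 4 in turn gives
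$$P_h(\hat\tau_\delta>t_k)\le P(Y_j+d_j\le c_j\text{ for all }j\le k)\le B_k(p;d)\le P_h(\tau>t_k/C).$$

If $1\le C<C_\delta(\kappa)$, Lemma 3 gives $h\in\mathcal H_\kappa$ with $\mu_h(T)<D_h(T/C)$. Take the single end point $T$ and a finite critical value $c$. Let the competitor apply the same critical value, at time $T/C$, to the statistic with regressor $h$. Then (3) holds, but the two powers satisfy $\Phi(\mu_h(T)-c)<\Phi(D_h(T/C)-c)$. ∎

The next theorem limits what any other method can guarantee, even with a single window.

**Theorem 3.** *In model (1), let $\psi$ be any test based on $[0,T]$ that rejects with probability $\Phi(-c)\in(0,1)$ under every linear trend. Then there is $h\in\mathcal H_{1/2}$ with*
$$E_h\psi<\Phi\big(D_h(T/1.027)-c\big).$$
*The right side is the power of a competitor of the same size that uses only $[0,T/1.027]$.*

*Proof.* Put $C=1.027$, and define
$$\Lambda(h)=\frac{d}{d\epsilon}E_{\epsilon h}\psi\,\Big|_{\epsilon=0}=E_0\Big[\psi\int h\,dW\Big].$$
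This functional is linear and vanishes on lines, so $\Lambda(h)=\Lambda(h^{[T]})$. The Neyman–Pearson lemma then gives $\Lambda(h)\le\Phi'(c)D_h(T)$.

Suppose the conclusion fails. Differentiating at $\epsilon=0$ gives $\Lambda(h)\ge\Phi'(c)D_h(T/C)$ for all $h\in\mathcal H_{1/2}$. For any $f_1,f_2$ in that class, it follows that
$$2D_{f_1}(T/C)+D_{f_2}(T/C)\le D_{2f_1+f_2}(T).\tag{13}$$

Take $f_1$ and $f_2$ to be positive multiples of $t\log t$ and $(t-0.85T)_+$, scaled so that $D_{f_i}(T)=1$. Lemma 1 and (7) give
$$D_{f_1}(T/C)=C^{-3/2}>0.960,\qquad D_{f_2}(T/C)=\Big(\frac{1-0.85C}{0.15}\Big)^{3/2}>0.779,$$
$$\big\langle f_1^{[T]},f_2^{[T]}\big\rangle=\frac{\phi_1(20/17)}{(3/17)^{3/2}}<0.565.$$
The left side of (13) exceeds $2.699$, while the right side is less than $\sqrt{5+4(0.565)}<2.695$. This is a contradiction. ∎

## Serial correlation and controls

Consider the sampled model
$$x_i=\alpha+\lambda i+\gamma'\zeta_i+\omega N^{-1/2}h(i/N)+\varepsilon_i,\qquad1\le i\le NT.$$
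Fix end points $t_k$ and critical values $c_k$. Let $\hat\tau_N$ be the first $Nt_k$ at which the OLS $t$-statistic for $g_\delta(i)$ exceeds $c_k$, in a regression that includes a line and the controls $\zeta_i$. We assume the following.

1. The errors are centred, stationary and Gaussian, with a strictly positive spectral density and absolutely summable autocovariances that sum to $\omega^2$.
2. The controls are independent of the errors and stationary, with absolutely summable autocovariances.
3. In each window, under both $P_0$ and $P_h$, we have $\hat\gamma\to_p\gamma$ and $\widehat{\mathrm{se}}\,\|q\|\to_p\omega$. Here $q$ is the linearly detrended curvature regressor and $\widehat{\mathrm{se}}$ is the standard error used in the $t$-statistic.

**Theorem 4.** *Under these assumptions, let $h\in\mathcal H_\kappa$ and $C=C_\delta(\kappa)$. Let $\tau_N$ be stopping times whose laws under $P_0$ do not depend on $(\alpha,\lambda)$, and suppose that*
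$$P_0(\hat\tau_N\le Nt_k)-P_0(\tau_N\le Nt_k/C)\to0\qquad\text{for every }k.$$
*Then, for every $k$,*
$$\liminf_{N\to\infty}\big\{P_h(\hat\tau_N\le Nt_k)-P_h(\tau_N\le Nt_k/C)\big\}\ge0.$$

*Proof.* Let $\Gamma$ be the error covariance matrix on a window. Let $\mathbf f=(f(i/N))_i$, where $f$ is bounded and piecewise continuous. Shifting $\mathbf f$ by a fixed lag changes it by $o(\sqrt N)$ in norm. Summability of the autocovariances therefore gives $\|\Gamma\mathbf f-\omega^2\mathbf f\|=o(\sqrt N)$. The spectral density is bounded away from zero, so $\|\Gamma^{-1}\|$ is bounded, and hence
$$\|\omega^2\Gamma^{-1}\mathbf f-\mathbf f\|=o(\sqrt N).\tag{14}$$

By the normal equations, the curvature coefficient is $\sum_iq_i(x_i-\hat\gamma'\zeta_i)/\|q\|^2$. Since $\sum_iq_i=0$, assumption 2 gives $\sum_iq_i\zeta_i/\|q\|=O_p(1)$. By assumption 3, the $t$-statistic equals
$$\frac{\sum_iq_i\{\omega N^{-1/2}h(i/N)+\varepsilon_i\}}{\omega\|q\|}+o_p(1).$$
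In window $k$, $q_i$ is proportional to $g_\delta^{[t_k]}(i/N)+o(1)$, uniformly in $i$. The means and covariances of these Gaussian terms thus converge to those of $Z_\delta(t_k)$. It follows that the law of $\hat\tau_N/N$ converges to that of $\hat\tau_\delta$, under both $P_0$ and $P_h$.

Put $p_j=P_0(\hat\tau_\delta>t_j)$ and $d_j=D_h(t_j/C)$. As in the proof of Theorem 2,
$$\lim_NP_h(\hat\tau_N>Nt_k)\le B_k(p;d).$$

For the competitor, subtract $\gamma'\zeta_i$ from the data, after which the controls act only as independent randomisation. Then multiply by the inverse of the lower-triangular Cholesky factor of $\Gamma$. This preserves the information available at each date and makes the errors independent standard normal. The transformed observations are increments of a white noise model with a step-function drift, so Lemma 4 applies with
$$d_{j,N}^2=\min_f\ \omega^2N^{-1}\mathbf f'\Gamma^{-1}\mathbf f,\qquad p_{j,N}=P_0(\tau_N>Nt_j/C).$$
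Here $f$ ranges over $h$ minus a line, on the window $i\le Nt_j/C$.

By (14), the Gram matrix of $1$, $t$ and $h$ in this quadratic form converges to their Gram matrix in $L^2[0,t_j/C]$. Hence $d_{j,N}\to d_j$. By hypothesis, $p_{j,N}\to p_j$. Continuity of $B_k$ gives
$$\liminf_NP_h(\tau_N>Nt_k/C)\ge B_k(p;d),$$
and the result follows. ∎
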